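\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}\newcommand{\T}{\mathcal T}
\newcommand{\Lat}{\mathcal L}\newcommand{\St}{\mathcal S}\newcommand{\K}{\mathcal K}

\title{\textbf{Cupid's Footprints:}\\ {\Large\textbf{The Empirical Content of Stability in Matching Models}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the testable implications of stable one-to-one matching when unobserved heterogeneity is unrestricted. The analyst counts couples and singles by observed group in finitely many large markets, which differ only in the relative sizes of the groups. We assume that no spouse is indifferent to being single, and we impose a condition on equilibrium selection that is automatic for generic group sizes. The data are then consistent with stability if and only if they lie in an explicit polytope. This requires neither separability nor transferable utility. Imposing transferable utility does not shrink the set, except possibly on its boundary, so that such data cannot tell markets with transfers from markets without them. We give a complete family of testable inequalities and sharp counterfactual bounds, and we show that checking consistency is NP-hard. Finally, we characterize, up to closure, the comparative statics of logit matching models with hidden types.
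\end{abstract}

\section*{Introduction}

Empirical work on marriage markets rests on two layers of assumptions. The first is economic: the matching is stable, in the sense of Gale and Shapley (1962) or, with transfers, of Shapley and Shubik (1972) and Becker (1973). The second describes the characteristics that the analyst does not see. Choo and Siow (2006) took them to be logit taste shocks. Galichon and Salani\'e (2022) allowed for any distribution, while keeping transferable utility and \emph{separability}: the unobserved characteristics of two partners do not interact. They pointed out that a single market cannot reject such a model. They also derived its comparative statics, and suggested looking for testable restrictions across markets whose groups have different sizes, as in Chiappori, Salani\'e and Weiss (2017). How much separability matters is still under study (Chiappori, Nguyen and Salani\'e, 2026).

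This paper asks what the first layer implies by itself. Suppose that the same kinds of people meet in several large markets, in different proportions. They may differ in any unobserved way, these differences may interact freely, and utility may or may not be transferable. Which tables of marriages can arise? For individual choice, the corresponding question was settled by Falmagne (1978) and McFadden and Richter (1990). The difficulty in a matching market is that the menu of each individual is unobserved and determined in equilibrium.

Our first contribution is a necessary and sufficient condition. For finitely many markets, and under two regularity assumptions on indifferences and on equilibrium selection, the data are consistent with stability exactly when a finite linear system has a solution. Our second contribution is to show that transferable utility adds nothing to this condition, except possibly on the boundary of the polytope that it defines. Every interior point is generated exactly by a Choo and Siow model with finitely many hidden types, and also by a market with no transfers at all. Our third contribution is a counterpart of the Slutsky conditions for these logit models. The table of marriages and the derivatives of singlehood rates must be the three margins of one nonnegative three-way array. Up to closure, this and constant returns to scale are the only restrictions.

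\medskip

The closest earlier work is the revealed preference theory of matching. Echenique (2008) and Chambers and Echenique (2015) study several matchings of one fixed set of observed individuals. Echenique, Lee, Shum and Yenmez (2013) and Demuynck and Salman (2022) study one aggregate matching when preferences depend only on observed types. In that setting, transferable utility is strictly more restrictive than non-transferable utility. Gualdani and Sinha (2023) and Sinha (2018) allow for nonparametric heterogeneity, but they keep separability and transfers. Fox, Yang and Hsu (2018) identify unobserved complementarities from variation in observed characteristics that shift the surplus. To our knowledge, the empirical content of stability with unrestricted heterogeneity has not been characterized before.

We borrow several ideas. That spouses have opposed interests across equilibria goes back to the decomposition lemmas of Gale and Sotomayor (1985) and Demange and Gale (1985). The representation of random rankings as flows on a lattice of sets is due to Fiorini (2004). Exponential weights are a familiar way to make ordinal preferences cardinal; see Echenique and Galichon (2017) and Kawase and Yamaguchi (2019). Approximating a model by logit shocks of small scale follows McFadden and Train (2000).

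\medskip

\textbf{Notation and terminology.} Arrays are in bold type, and $z^+=\max(z,0)$. A \emph{group} is observed by the analyst, while a \emph{type} is not. All payoffs are measured relative to singlehood.

\section{Framework and Roadmap}

\subsection{The setting}

Men belong to groups $x\in\X$ and women to groups $y\in\Y$, where $\X$ and $\Y$ are finite and disjoint. There are finitely many markets $t\in\T=\{1,\dots,T\}$. Market $t$ has a mass $n^t_x>0$ of men of group $x$ and a mass $m^t_y>0$ of women of group $y$. We assume throughout that no two of the margin vectors $\bm r^t=(\bm n^t,\bm m^t)$ are proportional.

The analyst knows the margins and the masses of couples $\bm\mu=(\mu^t_{xy})$. These give the singlehood rates
\[
\sigma^t_x=1-\frac{1}{n^t_x}\sum_y\mu^t_{xy},\qquad \sigma^t_y=1-\frac{1}{m^t_y}\sum_x\mu^t_{xy}.
\]
We call $\bm\mu$ \emph{feasible} if it is nonnegative and so are these rates.

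\begin{definition}[Economy]
An economy consists of a probability space $(I_x,P_x)$ for each group of men, a probability space $(J_y,Q_y)$ for each group of women, and a set $F_{ij}\subset\mathbb R^2$ for each $i\in I=\bigsqcup_x I_x$ and $j\in J=\bigsqcup_y J_y$. The populations of market $t$ are $\tilde n^t=\sum_x n^t_xP_x$ and $\tilde m^t=\sum_y m^t_yQ_y$.
\end{definition}

The set $F_{ij}$ lists the payoffs that $i$ and $j$ can obtain together. Utility is \emph{transferable} if $F_{ij}=\{(a,b):a+b\le\tilde\Phi_{ij}\}$, where the function $\tilde\Phi$ is arbitrary. It is \emph{non-transferable} if each $F_{ij}$ is a single point. The imperfect transfers of Galichon, Kominers and Weber (2019) lie in between. The only link between markets is that they share the same $P_x$, $Q_y$ and $F_{ij}$.

\subsection{Stability}

\begin{definition}[Stable outcome]
A stable outcome of market $t$ consists of a measure $\pi^t$ on $I\times J$, with marginals at most $\tilde n^t$ and $\tilde m^t$, and of measurable payoffs $u^t:I\to[0,\infty)$ and $v^t:J\to[0,\infty)$, such that
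\begin{itemize}
\item[(i)] almost all singles have payoff zero, and $(u^t_i,v^t_j)\in F_{ij}$ for $\pi^t$-almost every couple;
\item[(ii)] no $F_{ij}$ contains a point $(a,b)\neq(u^t_i,v^t_j)$ with $a\ge u^t_i$ and $b\ge v^t_j$.
\end{itemize}
\end{definition}

This is the usual notion if utility is transferable, if Pareto frontiers are strictly decreasing, or if there are no transfers and preferences are strict. Some restriction on indifferences is needed, since with $\tilde\Phi\equiv0$ every matching is stable.

\begin{assumption}[No indifference to marriage]\label{as:pos}
In each market, $u^t_i>0$ and $v^t_j>0$ for $\pi^t$-almost every couple.
\end{assumption}

The marginals of $\pi^t$ are then the restrictions of $\tilde n^t$ to $\{u^t>0\}$ and of $\tilde m^t$ to $\{v^t>0\}$. To compare two markets $s$ and $t$, we define the excess growth of group $x$ over group $y$:
\[
g^{st}_{xy}=\frac{n^t_x}{n^s_x}-\frac{m^t_y}{m^s_y}.
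\]

\begin{proposition}[Comparing two markets]\label{pr:two}
Consider stable outcomes of markets $s$ and $t$ that satisfy Assumption~\ref{as:pos}.

(i) In almost every couple of market $t$, if one spouse is strictly worse off in market $s$, then the other is strictly better off in market $s$.

(ii) The matching patterns satisfy
\begin{equation}\label{eq:two}
\sum_x n^t_x(\sigma^t_x-\sigma^s_x)^+ +\sum_y m^t_y(\sigma^s_y-\sigma^t_y)^+\le\sum_{x,y}\mu^s_{xy}\,(g^{st}_{xy})^+ .
\end{equation}
\end{proposition}

To read~\eqref{eq:two}, try to reproduce the couples of market $s$ with the populations of market $t$. The right-hand side counts the husbands who are left without a wife. Their number bounds the rise in male singlehood plus the fall in female singlehood.

We write $s\preceq t$ if $g^{st}_{xy}\le0$ for all $(x,y)$. This means that every sex ratio $n_x/m_y$ is weakly lower in $t$ than in $s$. It is a partial order on $\T$, and it may leave all pairs of markets unranked. When a market has several stable outcomes, we do not want the selection among them to run against this order.

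\begin{assumption}[Monotone selection]\label{as:mon}
If $s\preceq t$, then $u^s\le u^t$ and $v^s\ge v^t$ almost everywhere.
\end{assumption}

We say that an economy \emph{generates} $\bm\mu$ if it has stable outcomes that satisfy Assumptions~\ref{as:pos} and~\ref{as:mon}, with $\pi^t(I_x\times J_y)=\mu^t_{xy}$ for all $(t,x,y)$.

\begin{example}[Logit with hidden types]\label{ex:logit}
Each group is divided into finitely many types, $\xi$ for men and $\zeta$ for women, with positive shares that are the same in all markets. Utility is transferable, and
\[
\tilde\Phi_{ij}=\Phi_{\xi\zeta}+(\varepsilon_{i\zeta}-\varepsilon_{i0})+(\eta_{\xi j}-\eta_{0j}),
\]
where the shocks are independent standard type~I extreme value variables. This is the Choo and Siow model on a finer classification than the analyst's.

We use three facts from Galichon and Salani\'e (2022, Section~3). Let the types have masses $N_\xi$ and $M_\zeta$, and let $\pi_{\xi\zeta},\pi_{\xi0},\pi_{0\zeta}$ denote masses of couples and singles with these margins. First, the stable matching is the unique maximizer of $\sum\pi_{\xi\zeta}\Phi_{\xi\zeta}+\mathcal E(\bm\pi)$. Here $\mathcal E$ is the sum, over all types of both sexes, of the mass of the type times the Shannon entropy of its marital choices. Second, the stable matching is the only positive matching such that
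\begin{equation}\label{eq:cs}
\pi_{\xi\zeta}=\sqrt{\pi_{\xi0}\pi_{0\zeta}}\,\exp(\Phi_{\xi\zeta}/2).
\end{equation}
Third, there is a matrix $\bm U$ such that $u_i=\max_\zeta(U_{\xi\zeta}+\varepsilon_{i\zeta}-\varepsilon_{i0})^+$, and the same formula holds for women with $\bm\Phi-\bm U$.
\end{example}

\begin{proposition}[When the assumptions hold]\label{pr:ass}
(i) If each sex ratio $n^t_x/m^t_y$ takes $T$ distinct values, then Assumption~\ref{as:mon} follows from stability and Assumption~\ref{as:pos}.

(ii) Logit models with hidden types satisfy both assumptions for all margins.
\end{proposition}

\subsection{Objectives and a roadmap}

\textbf{First, we describe the data that some economy generates.} Section~\ref{sec:char} shows that they form a polytope (Theorem~\ref{th:char}) and gives its inequalities (Theorem~\ref{th:dual}).

\textbf{Second, we show that transferable utility fills the interior of this polytope.} This is Theorem~\ref{th:tu} in Section~\ref{sec:tu}.

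\textbf{Third, we turn to prediction and computation.} Section~\ref{sec:comp} gives sharp bounds on counterfactuals, and shows that tests on a few markets at a time are not enough.

\textbf{Fourth, we characterize local comparative statics} in logit models with hidden types (Theorem~\ref{th:slutsky} in Section~\ref{sec:local}).

The proofs are collected in Appendix~\ref{app}.

\section{Stability in the general case: ranking markets}\label{sec:char}

\subsection{The stability polytope}

We begin with an informal derivation. An individual has a payoff in each market, and therefore ranks the markets. Those in which he or she is single come last. For a man who is married in market $t$, let $L$ be his \emph{lower set}: the markets that he ranks below $t$. Let $L'$ be the lower set of his wife. Proposition~\ref{pr:two}(i) says that $L$ and $L'$ are disjoint.

Lower sets in different markets must also fit together. If a man is married in $t$ with lower set $L$, then he is married in the next market up his ranking, where his lower set is $L\cup\{t\}$. Since the distribution of rankings within a group does not depend on the market, this restricts the \emph{shares} of the group. The disjointness of lower sets, by contrast, restricts \emph{masses} of couples. The margins convert shares into masses, and this is the source of testable implications.

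Let $\Lat$ be the family of sets $L\subset\T$ such that $s\preceq t\in L$ implies $s\in L$. Let $\Lat'$ be the family of their complements. A pair $(L,L')$ is \emph{admissible at $t$} if $L$ and $L'$ are disjoint subsets of $\T\setminus\{t\}$, with $L,L\cup\{t\}\in\Lat$ and $L',L'\cup\{t\}\in\Lat'$.

\begin{definition}[Stability polytope]\label{def:S}
The set $\St=\St(\bm r^1,\dots,\bm r^T)$ consists of the arrays
\[
\mu^t_{xy}=\sum_{L,L'}\gamma^t_{xy}(L,L'),
\]
where the numbers $\gamma^t_{xy}(L,L')\ge0$ vanish unless $(L,L')$ is admissible at $t$, and satisfy the following conditions. Define
\[
a_x(t,L)=\frac1{n^t_x}\sum_{y,L'}\gamma^t_{xy}(L,L'),\qquad b_y(t,L')=\frac1{m^t_y}\sum_{x,L}\gamma^t_{xy}(L,L').
\]
Then for each $x$,
\begin{equation}\label{eq:flow}
\sum_{t\in L}a_x(t,L\setminus\{t\})\le\sum_{t\notin L}a_x(t,L)\quad\forall L\in\Lat\setminus\{\T\},
\qquad\sum_{t\in\T}a_x(t,\T\setminus\{t\})\le1;
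\end{equation}
and each $b_y$ satisfies the same inequalities on $\Lat'$.
\end{definition}

\begin{theorem}[The empirical content of stability]\label{th:char}
The following statements are equivalent:
\begin{enumerate}
\item some economy generates $\bm\mu$;
\item $\bm\mu\in\St$;
\item $\bm\mu$ is generated by an economy with non-transferable utility in which everyone has strict preferences over acceptable partners.
\end{enumerate}
\end{theorem}

\emph{Remark 1.} The spaces $I_x$ and $J_y$ may have any dimension. Yet the linear system has at most $|\X||\Y|\,T\,3^{T-1}$ unknowns, and its coefficients are computed from the margins alone.

\emph{Remark 2.} Under separability, the market breaks down into discrete choices over groups of partners, and this drives the analysis of Galichon and Salani\'e (2022). No such reduction is available here. Rankings of markets take its place.

\subsection{Testable inequalities}

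Duality eliminates the unknowns $\bm\gamma$. For a set function $\varphi$, we write $\Delta_t\varphi(L)=\varphi(L\cup\{t\})-\varphi(L)$.

\begin{theorem}[A complete family of inequalities]\label{th:dual}
An array $\bm\mu\ge0$ belongs to $\St$ if and only if, for all functions $\varphi_x:\Lat\to[0,\infty)$ and $\psi_y:\Lat'\to[0,\infty)$,
\begin{equation}\label{eq:dual}
\sum_{t,x,y}\mu^t_{xy}\min_{(L,L')}\left(\frac{\Delta_t\varphi_x(L)}{n^t_x}+\frac{\Delta_t\psi_y(L')}{m^t_y}\right)\le\sum_x\varphi_x(\T)+\sum_y\psi_y(\T),
\end{equation}
where the minimum is over the pairs that are admissible at $t$.
\end{theorem}

\begin{example}[Ordered markets]\label{ex:chain}
List the markets in a linear order that extends $\preceq$. Suppose that $\bm\mu$ is feasible, and that along this list each $\sigma^t_x$ is nonincreasing and each $\sigma^t_y$ is nondecreasing. Put all of $\mu^t_{xy}$ on the pair in which $L$ holds the predecessors of $t$ and $L'$ its successors. Conditions~\eqref{eq:flow} reduce to feasibility and these monotonicity properties, so that $\bm\mu\in\St$.

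If $\preceq$ is itself a linear order, no other pair is admissible, and the condition is also necessary. This is the case when the markets differ only in the size of one group. Stability then restricts who marries, and places no further restriction on who marries whom.
\end{example}

\section{Stability in the transferable case}\label{sec:tu}

The argument so far has been ordinal. Transferable utility asks for more. If $i$ and $j$ are married in $t$, then in any other market $s$ the winner's gain must cover the loser's loss:
\begin{equation}\label{eq:card}
u^s_i+v^s_j\ge u^t_i+v^t_j .
\end{equation}
Adding these inequalities along cycles of couples gives restrictions that have no ordinal counterpart. One might expect them to cut out part of $\St$. They do not.

\begin{theorem}[Transfers add no restriction in the interior]\label{th:tu}
The polytope $\St$ has a nonempty interior in $\mathbb R^{\T\times\X\times\Y}$. Every interior point is generated by a logit model with hidden types. Hence $\St$ is the closure of the set of data generated by economies with transferable utility.
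\end{theorem}

The proof has three ingredients. We first give men steeply convex payoffs over the ranks of the markets, and women concave payoffs. If the scales of two spouses stand in the right ratio, then whichever of them gains in another market gains more than the entire payoff of the other. This yields~\eqref{eq:card}.

The right ratios are generally inconsistent around a cycle of couples. We therefore make $N$ copies of each individual, on scales that increase geometrically, and we marry each copy to a copy on the appropriate scale. A cycle then unwinds into a long spiral. Only a share $O(1/N)$ of the population, near the smallest and largest scales, is left without a partner. This is a F{\o}lner-type averaging argument.

These leftovers cannot be ignored, as they might unravel the whole spiral. We use the differences between the margins to build a small reserve of partners for each market. The reserve is available in its own market, and it is bid up in those markets where it would upset stability.

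\medskip

\emph{Remark 3.} The fit is exact. It does not rely on multiple equilibria, since a logit model has unique stable matching patterns. The hidden types are numerous, however, and their surpluses have very different magnitudes.

\begin{corollary}[Transferability cannot be tested]\label{co:test}
Consider a test based on random samples of households, of fixed sizes, from the $T$ markets. If it rejects with probability at most $\alpha$ under every logit model with hidden types, then it does so for the data generated by any economy. The same conclusion holds if it rejects with probability at most $\alpha$ for all data generated by economies with non-transferable utility.
\end{corollary}

With these data, a test of one theory against the other must draw all of its power from restrictions on unobserved heterogeneity.

\section{Prediction and computation}\label{sec:comp}

\subsection{Sharp bounds}

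Matching models are used to predict the effects of demographic change, and to say who gains from it. Both questions are now linear programs.

\begin{corollary}[Counterfactuals and winners]\label{co:bounds}
Let $\bm\mu\in\St$.

(i) Let $\bm r^{T+1}$ be positive and not proportional to any $\bm r^t$. The patterns $\bm\mu^{T+1}$ that some economy generates jointly with $\bm\mu$ form the nonempty polytope
\[
\{\bm\mu^{T+1}:(\bm\mu,\bm\mu^{T+1})\in\St(\bm r^1,\dots,\bm r^{T+1})\}.
\]
If $\bm\mu$ is interior to $\St$, the predictions of the logit models with hidden types that generate $\bm\mu$ are dense in this polytope.

(ii) Over all economies that generate $\bm\mu$, the largest share of men of group $x$ who are strictly better off in $t$ than in $s$ is the maximum of $\sum_{L\ni s}a_x(t,L)$ over the solutions $\bm\gamma$ of Definition~\ref{def:S} for this $\bm\mu$.
\end{corollary}

\subsection{Many markets}

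For fixed $T$, these programs have polynomial size in the number of groups. They grow exponentially with $T$, and it would be convenient to check a few markets at a time instead. This is not enough.

\begin{proposition}[All markets matter]\label{pr:hard}
(i) For every $T\ge3$, there are data on $T$ markets that no economy generates, although the data on any $T-1$ of them are generated by some economy.

(ii) When the groups, the markets and the rational numbers $(\bm r^t,\bm\mu^t)$ are all part of the input, deciding whether $\bm\mu\in\St$ is NP-hard under Turing reductions.
\end{proposition}

\section{Comparative statics with hidden types}\label{sec:local}

We now fix positive margins $\bm r$ and consider infinitesimal changes in a logit model with hidden types. In this section $\bm\mu$ is the table of a single market. Let $\K=\X\cup\Y$, and let $\bm\delta=(\delta_k)_{k\in\K}$ collect the changes in the logarithms of the group sizes. We denote $D\bm\delta$ the resulting derivative of the table. The response of singlehood is measured by
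\begin{equation}\label{eq:e}
\begin{aligned}
e_x(\bm\delta)&=n_x\,d\sigma_x=\sum_y\big(\mu_{xy}\delta_x-(D\bm\delta)_{xy}\big),\\
e_y(\bm\delta)&=-m_y\,d\sigma_y=\sum_x\big((D\bm\delta)_{xy}-\mu_{xy}\delta_y\big).
\end{aligned}
\end{equation}
The couples in cell $(x,y)$ produce an excess $\mu_{xy}(\delta_x-\delta_y)$ of men. These men set off chains of displacements. Each chain ends with one more single man, or with one fewer single woman, in some group $k$. The next result shows that this accounting is all that the model implies.

\begin{theorem}[Slutsky conditions for matching]\label{th:slutsky}
Let $\bm\mu$ be feasible for $\bm r$, and let $D:\mathbb R^\K\to\mathbb R^{\X\times\Y}$ be linear. The pair $(\bm\mu,D)$ is in the closure of the set of pairs produced at $\bm r$ by logit models with hidden types if and only if
\begin{enumerate}
\item $D\bm1=\bm\mu$; and
\item there are numbers $\omega^k_{xy}\ge0$ with $\sum_{k\in\K}\omega^k_{xy}=\mu_{xy}$ such that, for all $k\in\K$ and all $\bm\delta$,
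\begin{equation}\label{eq:three}
e_k(\bm\delta)=\sum_{x,y}\omega^k_{xy}\,(\delta_x-\delta_y).
\end{equation}
\end{enumerate}
\end{theorem}

\emph{Remark 4.} Condition~2 fixes the sums of $\bm\omega$ over $k$, over $y$ and over $x$. It implies the classical signs: for instance, adding men weakly raises every male singlehood rate. It also ties the size of these effects to the observed table of marriages.

\emph{Remark 5.} Without hidden types, $\partial\log\sigma_x/\partial n_{x'}$ is symmetric in $(x,x')$ (Decker, Lieb, McCann and Stephens, 2013), and the odds ratios of $\bm\mu$ do not depend on the margins (Graham, 2013). Neither property survives. Any nonnegative decomposition $\bm\omega$ is allowed, and condition~2 involves only the row and column sums of $D\bm\delta$.

\section*{Concluding Remarks}

Stability has testable implications for aggregate data even when nothing is known about unobserved heterogeneity, and they can be listed in full. Up to boundary cases, they are the same with and without transfers.

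These conclusions have limits. We have not determined which boundary points of $\St$ are attained with transferable utility. Theorem~\ref{th:tu} concerns finitely many markets, and Theorem~\ref{th:slutsky} concerns derivatives at one point. We held the composition of each group fixed across markets, and our continuum economies exclude the scale effects of Dagsvik (2000) and Menzel (2015). Finally, we have not developed a statistical test. Since $\St$ is a polytope, the methods of Kitamura and Stoye (2018) are a natural starting point.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Becker, G. (1973): ``A Theory of Marriage: Part I,'' \emph{Journal of Political Economy}, 81, 813--846.

Chambers, C., and F. Echenique (2015): ``The Core Matchings of Markets with Transfers,'' \emph{American Economic Journal: Microeconomics}, 7, 144--164.

Chiappori, P.-A., D. L. Nguyen, and B. Salani\'e (2026): ``The Econometrics of Matching with Transferable Utility: A Progress Report,'' arXiv:2604.16127.

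Chiappori, P.-A., B. Salani\'e, and Y. Weiss (2017): ``Partner Choice, Investment in Children, and the Marital College Premium,'' \emph{American Economic Review}, 107, 2109--2167.

Choo, E., and A. Siow (2006): ``Who Marries Whom and Why,'' \emph{Journal of Political Economy}, 114, 175--201.

Dagsvik, J. (2000): ``Aggregation in Matching Markets,'' \emph{International Economic Review}, 41, 27--57.

Decker, C., E. Lieb, R. McCann, and B. Stephens (2013): ``Unique Equilibria and Substitution Effects in a Stochastic Model of the Marriage Market,'' \emph{Journal of Economic Theory}, 148, 778--792.

Demange, G., and D. Gale (1985): ``The Strategy Structure of Two-Sided Matching Markets,'' \emph{Econometrica}, 53, 873--888.

Demuynck, T., and U. Salman (2022): ``On the Revealed Preference Analysis of Stable Aggregate Matchings,'' \emph{Theoretical Economics}, 17, 1651--1682.

Echenique, F. (2008): ``What Matchings Can Be Stable? The Testable Implications of Matching Theory,'' \emph{Mathematics of Operations Research}, 33, 757--768.

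Echenique, F., and A. Galichon (2017): ``Ordinal and Cardinal Solution Concepts for Two-Sided Matching,'' \emph{Games and Economic Behavior}, 101, 63--77.

Echenique, F., S. Lee, M. Shum, and M. B. Yenmez (2013): ``The Revealed Preference Theory of Stable and Extremal Stable Matchings,'' \emph{Econometrica}, 81, 153--171.

Falmagne, J.-C. (1978): ``A Representation Theorem for Finite Random Scale Systems,'' \emph{Journal of Mathematical Psychology}, 18, 52--72.

Fiorini, S. (2004): ``A Short Proof of a Theorem of Falmagne,'' \emph{Journal of Mathematical Psychology}, 48, 80--82.

Fox, J., C. Yang, and D. Hsu (2018): ``Unobserved Heterogeneity in Matching Games,'' \emph{Journal of Political Economy}, 126, 1339--1373.

Gale, D., and L. Shapley (1962): ``College Admissions and the Stability of Marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.

Gale, D., and M. Sotomayor (1985): ``Some Remarks on the Stable Matching Problem,'' \emph{Discrete Applied Mathematics}, 11, 223--232.

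Galichon, A., S. Kominers, and S. Weber (2019): ``Costly Concessions: An Empirical Framework for Matching with Imperfectly Transferable Utility,'' \emph{Journal of Political Economy}, 127, 2875--2925.

Galichon, A., and B. Salani\'e (2022): ``Cupid's Invisible Hand: Social Surplus and Identification in Matching Models,'' \emph{Review of Economic Studies}, 89, 2600--2629. Section numbers refer to arXiv:2106.02371.

Graham, B. (2013): ``Comparative Static and Computational Methods for an Empirical One-to-One Transferable Utility Matching Model,'' \emph{Advances in Econometrics}, 31, 153--181.

Gualdani, C., and S. Sinha (2023): ``Partial Identification in Matching Models for the Marriage Market,'' \emph{Journal of Political Economy}, 131, 1109--1171.

Kawase, Y., and Y. Yamaguchi (2019): ``Antimatroids Induced by Matchings,'' \emph{Discrete Applied Mathematics}, 257, 342--349.

Kitamura, Y., and J. Stoye (2018): ``Nonparametric Analysis of Random Utility Models,'' \emph{Econometrica}, 86, 1883--1909.

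Lov\'asz, L. (1975): ``On the Ratio of Optimal Integral and Fractional Covers,'' \emph{Discrete Mathematics}, 13, 383--390.

Lund, C., and M. Yannakakis (1994): ``On the Hardness of Approximating Minimization Problems,'' \emph{Journal of the ACM}, 41, 960--981.

McFadden, D., and M. Richter (1990): ``Stochastic Rationality and Revealed Stochastic Preference,'' in \emph{Preferences, Uncertainty, and Optimality}, Westview Press.

McFadden, D., and K. Train (2000): ``Mixed MNL Models for Discrete Response,'' \emph{Journal of Applied Econometrics}, 15, 447--470.

Menzel, K. (2015): ``Large Matching Markets as Two-Sided Demand Systems,'' \emph{Econometrica}, 83, 897--941.

Shapley, L., and M. Shubik (1972): ``The Assignment Game I: The Core,'' \emph{International Journal of Game Theory}, 1, 111--130.

Sinha, S. (2018): ``Identification in One-to-One Matching Models with Nonparametric Unobservables,'' TSE Working Paper 18-897.
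\par}

\appendix
\section*{Appendix}
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{pr:two}}

For almost every couple of market $t$ we have $(u^t_i,v^t_j)\in F_{ij}$. If one spouse were strictly worse off in $s$ and the other weakly worse off, this point would violate stability in $s$. This proves~(i).

For (ii), define
\[
A=\{u^s>u^t\},\quad A_0=\{u^s>0=u^t\},\quad B=\{v^t>v^s\},\quad B_0=\{v^t>0=v^s\}.
\]
Up to null sets, the women in $B$ are married in $t$, and by (i) their husbands are in $A\setminus A_0$. Hence
\begin{equation}\label{eq:BA}
\tilde m^t(B)\le\tilde n^t(A)-\tilde n^t(A_0).
\end{equation}
In the same way, the men in $A$ are married in $s$, to women in $B\setminus B_0$. Therefore
\[
\tilde n^t(A)=\int_{A\times J}\frac{n^t_x}{n^s_x}\,d\pi^s,\qquad
\tilde m^t(B\setminus B_0)\ge\int_{A\times J}\frac{m^t_y}{m^s_y}\,d\pi^s,
\]
where $x$ and $y$ are the groups of the spouses. Combining these with~\eqref{eq:BA} gives
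\begin{equation}\label{eq:key}
\tilde n^t(A_0)+\tilde m^t(B_0)\le\int_{A\times J}g^{st}_{xy}\,d\pi^s .
\end{equation}
Since $P_x(A_0)\ge(\sigma^t_x-\sigma^s_x)^+$ and $Q_y(B_0)\ge(\sigma^s_y-\sigma^t_y)^+$, inequality~\eqref{eq:two} follows. \qed

\subsection{Proof of Proposition~\ref{pr:ass}}

Let $s\preceq t$ with $s\neq t$, and keep the notation above. By~\eqref{eq:BA}, it is enough to show that $A$ is null. In case (i), all $g^{st}_{xy}$ are negative. Then~\eqref{eq:key} gives $\tilde n^s(A)=\pi^s(A\times J)=0$.

In case (ii), Assumption~\ref{as:pos} holds because ties have probability zero. As $g^{st}\le0$, inequality~\eqref{eq:key} shows that $A_0$ is null. Suppose that $U^s_{\xi\zeta}>U^t_{\xi\zeta}$ for some $(\xi,\zeta)$. Consider the men of type $\xi$ with $\varepsilon_{i\zeta}-\varepsilon_{i0}>-U^s_{\xi\zeta}$ and with $\varepsilon_{i\zeta'}-\varepsilon_{i0}<-U^t_{\xi\zeta'}$ for all $\zeta'$. They have positive mass and belong to $A_0$, a contradiction. Thus $\bm U^s\le\bm U^t$, and $A$ is empty. \qed

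\subsection{Histories and plans}

A \emph{history} for a man is a map $\rho:\T\to\{0,\dots,T\}$ that is one-to-one on $\{\rho>0\}$, and whose sublevel sets $\{\rho\le k\}$ all belong to $\Lat$. For a woman, we replace $\Lat$ with $\Lat'$. The individual is married in $t$ if $\rho(t)>0$, and the lower set is then $L(t)=\{s:\rho(s)<\rho(t)\}$. Note that $s\preceq t$ implies $\rho(s)\le\rho(t)$ for men, and $\rho(s)\ge\rho(t)$ for women.

A \emph{plan} divides each group into finitely many \emph{profiles}, $\theta$ for men and $\theta'$ for women. Each profile has a history and a positive share $p_\theta$ (or $p_{\theta'}$) of its group. The plan also specifies masses of couples $\chi^t_{\theta\theta'}\ge0$ such that:
\begin{itemize}
\item[(P1)] $\sum_{\theta'}\chi^t_{\theta\theta'}=n^t_xp_\theta\bm1(\rho_\theta(t)>0)$ for each $\theta$ in group $x$, and similarly for women;
\item[(P2)] if $\chi^t_{\theta\theta'}>0$, then $L_\theta(t)\cap L_{\theta'}(t)=\emptyset$.
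\end{itemize}
It \emph{implements} $\bm\mu$ if summing $\bm\chi$ within groups gives $\bm\mu$.

\begin{lemma}\label{le:plan}
We have $\bm\mu\in\St$ if and only if some plan implements $\bm\mu$. The plan can be chosen so that
\begin{itemize}
\item[(P3)] in each market, all wives of a given male profile belong to the same group.
\end{itemize}
\end{lemma}

\begin{proof}
Given a plan, let $\gamma^t_{xy}(L,L')$ be the mass of $(x,y)$ couples in $t$ whose lower sets are $L$ and $L'$. Only admissible pairs occur. By (P1), $a_x(t,L)$ is the share of group $x$ that is married in $t$ with lower set $L$. A profile is counted at most once in $\sum_{t\in L}a_x(t,L\setminus\{t\})$, since $t$ must be its best market in $L$. If it is counted and $L\ne\T$, then it is married in its worst market outside $L$, with lower set $L$. This gives~\eqref{eq:flow}. Women are treated in the same way.

Conversely, let $\bm\gamma$ be as in Definition~\ref{def:S}. View $a_x(t,L)$ as a flow along the arc $L\to L\cup\{t\}$ of an acyclic graph with vertex set $\Lat$. By~\eqref{eq:flow}, the net outflow is nonnegative at each vertex other than $\T$, and the inflow at $\T$ is at most one. The flow is therefore a nonnegative combination of directed paths that end at $\T$, with total weight at most one. To a path that starts at $L_0$ and adds $t_1,t_2,\dots$ in turn, associate the history with $\rho=0$ on $L_0$ and $\rho(t_k)=k$. Give any remaining weight to $\rho\equiv0$. The share of group $x$ that is married in $t$ with lower set $L$ is now $a_x(t,L)$. Do the same for women. Then divide $\gamma^t_{xy}(L,L')$ among the pairs of profiles that are married in $t$ with these groups and lower sets, in proportion to $p_\theta p_{\theta'}$. This plan implements $\bm\mu$.

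To obtain (P3), let $q^t_\theta(y)$ be the fraction of the wives of $\theta$ in market $t$ who belong to group $y$. Replace $\theta$ with copies indexed by the sequences $(y_t)_{t:\rho_\theta(t)>0}$, with shares $p_\theta\prod_tq^t_\theta(y_t)$, and discard the copies with share zero. In market $t$, divide the marriages of $\theta$ with women of group $y$ among the copies with $y_t=y$, in proportion to their shares.
\end{proof}

In particular, every point of $\St$ is feasible. As a bounded linear image of a polyhedron, $\St$ is a polytope.

\subsection{Proof of Theorem~\ref{th:char}}

Clearly 3 implies 1.

\emph{1 implies 2.} Fix a linear order on $\T$ that extends $\preceq$. Let each individual rank the markets by payoff. Men break ties in favor of later markets, and women in favor of earlier markets. Set $\rho(t)=0$ when the payoff in $t$ is zero, and number the other markets $1,2,\dots$ from worst to best. By Assumption~\ref{as:mon}, this is a history for almost everyone.

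Take as profiles the pairs (group, history) that have a positive share, and let $\bm\chi^t$ be the image of $\pi^t$. Assumption~\ref{as:pos} gives (P1). Suppose that $s$ belongs to the lower sets of both spouses in a couple of market $t$. Then $u^s_i\le u^t_i$ and $v^s_j\le v^t_j$. At least one inequality is strict, as the spouses break ties in opposite ways. By Proposition~\ref{pr:two}(i), such couples form a null set. Thus (P2) holds, and Lemma~\ref{le:plan} applies.

\emph{2 implies 3.} Take a plan that implements $\bm\mu$. Represent each profile by a copy of $[0,1)\times\mathbb Z/T\mathbb Z$, with a uniform distribution. Fix $t$. For each profile that is married in $t$, cut $[0,1)$ into half-open intervals, one for each partner profile, with lengths proportional to $\chi^t_{\theta\theta'}$. Match the interval of $\theta$ assigned to $\theta'$ with the interval of $\theta'$ assigned to $\theta$ by the increasing affine bijection, and add $t$ to the second coordinate. This is a measure-preserving bijection between the married men and the married women of market $t$. Because of the second coordinate, no pair is matched in two markets.

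Set $F_{ij}=\{(\rho_i(t),\rho_j(t))\}$ if $i$ and $j$ are matched in $t$, and $F_{ij}=\{(-1,-1)\}$ if they are never matched. Let $u^t_i=\rho_i(t)$ and $v^t_j=\rho_j(t)$. Preferences over acceptable partners are strict, and Assumptions~\ref{as:pos} and~\ref{as:mon} hold. A pair that is matched in $t$ cannot block in $s\ne t$: by (P2), one of its members has $\rho(s)>\rho(t)$. \qed

\subsection{Proof of Theorem~\ref{th:dual}}

For any array $\bm c$, maximizing $\bm c\cdot\bm\mu$ over $\St$ is a feasible and bounded linear program in $\bm\gamma$. Attach a multiplier $\varphi_x(L)\ge0$ to the constraint of~\eqref{eq:flow} at each $L\in\Lat$, and multipliers $\psi_y(L')\ge0$ to the constraints of women. By linear programming duality, the maximum equals the minimum of $\sum_x\varphi_x(\T)+\sum_y\psi_y(\T)$ subject to
\[
\frac{\Delta_t\varphi_x(L)}{n^t_x}+\frac{\Delta_t\psi_y(L')}{m^t_y}\ge c^t_{xy}\quad\text{for all }t,x,y\text{ and all }(L,L')\text{ admissible at }t.
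\]
Taking $c^t_{xy}$ equal to the minimum in~\eqref{eq:dual} shows that this inequality holds on $\St$. If $\bm\mu\ge0$ is not in $\St$, choose $\bm c$ with $\bm c\cdot\bm\mu>\max_{\bm\mu'\in\St}\bm c\cdot\bm\mu'$. The optimal multipliers for this $\bm c$ violate~\eqref{eq:dual}. \qed

\subsection{From rankings to surpluses}

A \emph{finite game} divides each group into finitely many types with fixed positive shares, and gives each pair of types a surplus $\Phi_{\xi\zeta}$. Given payoffs $(\bm u^t,\bm v^t)$, a pair is \emph{tight} in $t$ if $u^t_\xi+v^t_\zeta=\Phi_{\xi\zeta}$. For a matching $\bm\pi$ of the types in market $t$, let $\operatorname{err}(\bm\pi)$ be the mass of couples that are not tight, plus the mass of singles whose payoff is positive. Let $R=\max_t(\sum_xn^t_x+\sum_ym^t_y)$.

\begin{lemma}\label{le:game}
Let $\bm\mu\in\St$ and $\kappa\in(0,1)$. There are a finite game and nonnegative payoffs $(\bm u^t,\bm v^t)$ such that, in each market $t$,
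\begin{itemize}
\item[(a)] $u^t_\xi+v^t_\zeta\ge\Phi_{\xi\zeta}$ for all $(\xi,\zeta)$;
\item[(b)] some matching has $\operatorname{err}(\bm\pi)=0$;
\item[(c)] for every matching $\bm\pi$, the mass of $(x,y)$ couples differs from $\mu^t_{xy}$ by at most $2\kappa R+\operatorname{err}(\bm\pi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a plan that implements $\bm\mu$ and satisfies (P3). A share $1-\kappa$ of each group will consist of \emph{main} types, and the rest of \emph{auxiliary} types. Any pair whose surplus is not specified below has surplus $-1$.

\medskip
\emph{Step 1: main types.} Split each profile into $N$ types, with \emph{levels} $1,\dots,N$ and shares $(1-\kappa)p_\theta/N$. Give the man $\xi=(\theta,\ell)$ and the woman $\zeta=(\theta',\ell')$ the payoffs
\[
u^t_\xi=3^{\,\ell+(T+1)\rho_\theta(t)}\,\bm1(\rho_\theta(t)>0),\qquad v^t_\zeta=3^{\ell'}-3^{\,\ell'-\rho_{\theta'}(t)} .
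\]
Both are increasing in the rank, and positive exactly when the profile is married. Say that $\xi$ and $\zeta$ are \emph{linked in $t$} if $\chi^t_{\theta\theta'}>0$ and
\begin{equation}\label{eq:link}
\ell'=\ell+(T+1)\rho_\theta(t)+\rho_{\theta'}(t)+1 .
\end{equation}
We claim that for such a pair,
\begin{equation}\label{eq:strict}
u^s_\xi+v^s_\zeta>u^t_\xi+v^t_\zeta\quad\text{for all }s\ne t .
\end{equation}
Write $u^t_\xi=3^k$. Then $v^t_\zeta=3^{\ell'}-3^{k+1}$ and $\ell'\le k+T+1$. By (P2), at least one spouse ranks $s$ strictly above $t$. If the woman does, then
\[
v^s_\zeta-v^t_\zeta\ge3^{k+1}-3^k>u^t_\xi .
\]
If the man does, then
\[
u^s_\xi-u^t_\xi\ge3^{k+T+1}-3^k>v^t_\zeta .
\]
Since payoffs are nonnegative, \eqref{eq:strict} holds in both cases.

It follows that a pair is linked in at most one market $t$. We give it the surplus $\Phi_{\xi\zeta}=u^t_\xi+v^t_\zeta$. Then (a) holds for pairs of main types, and such a pair is tight in a market if and only if it is linked in that market.

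In market $t$, put the mass $(1-\kappa)\chi^t_{\theta\theta'}/N$ on each linked pair. By (P1), this does not exceed the mass of any type. The shift in~\eqref{eq:link} is at most $(T+1)^2$. On each side, the main individuals who have a positive payoff and remain unmatched therefore have total mass at most $(T+1)^2R/N$. We call them the \emph{leftovers} of market $t$.

\medskip
\emph{Step 2: reserves.} Let $H$ exceed all payoffs of main types. For each $(t,x,y)$, create a male type $\alpha_{txy}$ with share $\kappa_1/n^t_x$ of group $x$, and a female type $\beta_{txy}$ with share $\kappa_1/m^t_y$ of group $y$. Their surplus is $2H$. In market $s$, the mass of $\alpha_{txy}$ exceeds that of $\beta_{txy}$ by $\kappa_1g^{ts}_{xy}$. We give them the payoffs $(0,2H)$ if $g^{ts}_{xy}>0$, and $(2H,0)$ otherwise.

For each $t$, also create a \emph{reserve} of women $w_t$, with share $\kappa_2$ of some group. It has surplus $H$ with each $\alpha_{txy}$, and surplus $u^t_\xi$ with each main man $\xi$ such that $u^t_\xi>0$. Its payoff in market $s$ is $0$ if $t\preceq s$, and $H$ otherwise.

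These payoffs satisfy (a). Indeed, if $t\preceq s$, then every $\alpha_{txy}$ has payoff $2H$ in $s$, and $u^s_\xi\ge u^t_\xi$ for every main man. Otherwise, the payoff $H$ of $w_t$ is at least its surplus with any partner.

Repeat this construction with new types and with the sexes exchanged. This gives a reserve of men for each $t$, whose payoff in $s$ is $0$ if $s\preceq t$ and $H$ otherwise.

We choose the constants in the following order. Take $\kappa_1$ and then $\kappa_2$ so small that these types use a share less than $\kappa$ of each group, and that in every market the mass of each reserve is below all nonzero values of $\kappa_1|g^{ts}_{xy}|$. Complete each group with an auxiliary type whose payoff is always zero. Next take $N$ so large that $(T+1)^2R/N$ is below the mass of each reserve in every market. Choose $H$ last; no share depends on it.

\medskip
\emph{Step 3: proof of (b).} In market $s$, start from the matching of Step~1. Match each pair $(\alpha_{txy},\beta_{txy})$ until its short side is exhausted. Anyone who remains from this pair has payoff zero. Then consider each reserve $w_t$.
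\begin{itemize}
\item If $t\not\preceq s$, some $g^{ts}_{xy}$ is positive. Marry all of $w_t$ to the remaining men of this type $\alpha_{txy}$. These couples are tight.
\item If $t=s$, marry the leftover men to women of $w_t$. These couples are tight, and the rest of $w_t$ has payoff zero.
\item If $t\preceq s$ and $t\ne s$, leave $w_t$ single. Its payoff is zero.
\end{itemize}
Proceed in the same way with the reserves of men. The resulting matching has $\operatorname{err}=0$.

\medskip
\emph{Step 4: proof of (c).} Let $\Theta$ be the set of main men of group $x$ whose profile has wives of group $y$ in market $t$. By (P3), its mass is $(1-\kappa)\mu^t_{xy}$. A tight couple of main types is linked in $t$. It therefore lies in cell $(x,y)$ if and only if the husband is in $\Theta$. The couples that involve an auxiliary type have mass at most $\kappa R$, and the men in $\Theta$ have positive payoffs. Hence the mass of cell $(x,y)$ differs from $(1-\kappa)\mu^t_{xy}$ by at most $\kappa R+\operatorname{err}(\bm\pi)$. As $\mu^t_{xy}\le R$, this proves (c).
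\end{proof}

\subsection{Proof of Theorem~\ref{th:tu}}

\emph{The interior is not empty.} For positive vectors $\bm p$ and $\bm q$, let $h^t=(\bm q\cdot\bm m^t)/(\bm p\cdot\bm n^t)$. Since no two margin vectors are proportional, we can choose $\bm p$ and $\bm q$ so that the $h^t$ are distinct. Ordering the markets by $h^t$ extends $\preceq$. For a small $c>0$, let
\[
\mu^t_{xy}=c\,\frac{p_xn^t_x\,q_ym^t_y}{\sqrt{(\bm p\cdot\bm n^t)(\bm q\cdot\bm m^t)}} .
\]
Then $\sigma^t_x=1-cp_x\sqrt{h^t}$ and $\sigma^t_y=1-cq_y/\sqrt{h^t}$. All conditions of Example~\ref{ex:chain} hold strictly, so this point is interior to $\St$.

\medskip
\emph{Uniform approximation.} Let $\bm\mu^*$ be any interior point. Choose a full-dimensional simplex with vertices $\bm\mu_k\in\St$ whose interior contains a closed sup-norm ball $\mathcal B$, with center $\bm\mu^*$ and radius $\varrho>0$. Apply Lemma~\ref{le:game} to each vertex, with $2\kappa R\le\varrho/2$.

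For $\bm z\in\mathcal B$ with barycentric coordinates $\lambda_k>0$, form the union of these games. Multiply the shares of game $k$ by $\lambda_k$, and give surplus $-1$ to pairs from different games. The types, surpluses and payoffs do not depend on $\bm z$. Properties (a) and (b) still hold.

Take any matching $\bm\pi$ of market $t$ in the union, and dissolve its cross-game couples. These are not tight, so this changes each cell by at most $\operatorname{err}(\bm\pi)$, and it at most doubles $\operatorname{err}(\bm\pi)$. Applying (c) to each game, rescaled by $\lambda_k$, shows that each cell of $\bm\pi$ is within
\begin{equation}\label{eq:approx}
\varrho/2+3\operatorname{err}(\bm\pi)
\end{equation}
of the corresponding cell of $\bm z^t$.

Now consider the logit model with these types and with surplus $\bm\Phi/\tau$, where $\tau>0$. Its stable matching maximizes $\sum\pi_{\xi\zeta}\Phi_{\xi\zeta}+\tau\mathcal E(\bm\pi)$. Moreover $0\le\mathcal E\le C$, where $C=R\log(1+\text{number of types})$. Every matching satisfies the identity
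\[
\sum_\xi N_\xi u^t_\xi+\sum_\zeta M_\zeta v^t_\zeta-\sum_{\xi,\zeta}\pi_{\xi\zeta}\Phi_{\xi\zeta}
=\sum_{\xi,\zeta}\pi_{\xi\zeta}(u^t_\xi+v^t_\zeta-\Phi_{\xi\zeta})+\sum_\xi\pi_{\xi0}u^t_\xi+\sum_\zeta\pi_{0\zeta}v^t_\zeta .
\]
The right-hand side vanishes at the matching given by (b). It is therefore at most $\tau C$ at the logit matching. By (a), it is also at least $c_0\operatorname{err}(\bm\pi)$, where $c_0$ is the smallest positive coefficient on the right-hand side over all markets. Neither $C$ nor $c_0$ depends on $\bm z$. Fix $\tau$ with $3\tau C/c_0\le\varrho/2$. By~\eqref{eq:approx}, the data $G(\bm z)$ generated by the logit model satisfy
\[
\|G(\bm z)-\bm z\|_\infty\le\varrho\quad\text{for all }\bm z\in\mathcal B .
\]

\emph{Exact fit.} The logit matching is the unique maximizer of a continuous objective over a compact set that varies continuously with the masses. Hence $G$ is continuous. The map $\bm z\mapsto\bm\mu^*+\bm z-G(\bm z)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $G(\bm z)=\bm\mu^*$.

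The last claim of the theorem follows from Proposition~\ref{pr:ass}(ii) and Theorem~\ref{th:char}, since $\St$ is the closure of its interior. \qed

\subsection{Proof of Corollaries~\ref{co:test} and~\ref{co:bounds}}

The samples are multinomial, with cell probabilities that are continuous in $\bm\mu$. The rejection probability is therefore continuous on $\St$. Logit models with hidden types generate a dense subset of $\St$, and economies with non-transferable utility generate all of it. This proves Corollary~\ref{co:test}.

For Corollary~\ref{co:bounds}(i), the description of the set is Theorem~\ref{th:char} for $T+1$ markets. Call $\St^+$ the corresponding polytope. Both $\St^+$ and $\St$ are compact, and each is the closure of the logit data. Hence $\St^+$ projects onto $\St$, and the section of $\St^+$ at $\bm\mu$ is not empty. The projection also maps the interior of $\St^+$ onto that of $\St$. If $\bm\mu$ is interior, its section thus meets the interior of $\St^+$. By convexity, such points are dense in the section, and Theorem~\ref{th:tu} applies to each of them.

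For (ii), consider the plan derived from an economy in the proof of Theorem~\ref{th:char}. A man with $u^t_i>u^s_i$ is married in $t$ and has $s$ in his lower set. This gives the upper bound. The economy with non-transferable utility built from a maximizing $\bm\gamma$ attains it. \qed

\subsection{Proof of Proposition~\ref{pr:hard}}

Take a graph with vertex set $\T$, and let $\mathcal N(t)$ be the set of neighbors of $t$. Let $p^*$ be the largest number such that some random independent set contains each vertex with probability at least $p^*$. Then $1/p^*$ is the fractional chromatic number of the graph.

Fix $p\in(0,1)$ and $\kappa>0$. There is a male group $o$ of mass one in every market. For each $t$, there are male groups $A_t,B_t$ and female groups $A'_t,B'_t$, with the following masses.
\begin{itemize}
\item $A'_t$ has mass $p+\kappa$ in every market. $A_t$ has mass $\kappa$ in the markets of $\mathcal N(t)\cup\{t\}$, and $p+\kappa$ in the others.
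\item $B_t$ has mass $\kappa$ in every market. $B'_t$ has mass $1-p+\kappa$ in market $t$, and $\kappa$ in the others.
\end{itemize}
In the data, all men of $A_t$ marry women of $A'_t$, and all men of $B_t$ marry women of $B'_t$. In market $t$, a mass $p$ of group $o$ marries into $A'_t$, and the rest into $B'_t$. The only singles are a mass $p$ of $A'_t$ in each market of $\mathcal N(t)$. The ratio of $o$ to $B'_t$ is strictly lowest in market $t$, so that no two markets are ranked by $\preceq$. We claim that
\begin{equation}\label{eq:gap}
p\le p^*\ \Longrightarrow\ \bm\mu\in\St\ \Longrightarrow\ p-T\kappa\le p^* .
\end{equation}

If $p\le p^*$, thinning gives a random independent set $S$ that contains each vertex with probability exactly $p$. Each man of $o$ draws such a set and ranks its markets below all others. Women of $A'_t$ share a ranking with $\mathcal N(t)$ at the bottom and $t$ next, and a share $p/(p+\kappa)$ of them are single throughout $\mathcal N(t)$. Women of $B'_t$ share a ranking with $t$ at the bottom. Men of $A_t$ and $B_t$ have the reverse rankings of $A'_t$ and $B'_t$, so that their marriages satisfy (P2). In market $t$, the men of $o$ with $t\in S$ marry into $A'_t$. Their lower sets lie in $S$, which is disjoint from $\mathcal N(t)$. The others marry women of $B'_t$, whose lower set is empty. This plan implements $\bm\mu$.

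Conversely, suppose that an economy generates $\bm\mu$. A mass at most $T\kappa$ of $A'_t$ is married in some market of $\mathcal N(t)$. In market $t$, a mass at least $p-T\kappa$ of group $o$ therefore has a wife who is single throughout $\mathcal N(t)$. By Proposition~\ref{pr:two}(i), these men have $u^t_i<u^s_i$ for all $s\in\mathcal N(t)$. For a given man, the markets $t$ with this property form an independent set. This proves~\eqref{eq:gap}.

For (i), take the complete graph, so that $p^*=1/T$. Let $p=1/(T-1)$, and choose $\kappa$ with $p-T\kappa>1/T$. Then $\bm\mu\notin\St$. After one market is deleted, the plan above works on the others, with $S$ a uniformly drawn singleton among them.

For (ii), note that $p^*\ge1/T$. By~\eqref{eq:gap}, polynomially many membership queries, with $\kappa=1/(4T^2)$ and $p$ on a grid of mesh $1/(4T)$, determine $p^*$ within a constant factor. The chromatic number is at most $1+\log T$ times the fractional chromatic number (Lov\'asz, 1975), and for some $c>0$ it is NP-hard to approximate within a factor $T^c$ (Lund and Yannakakis, 1994). Membership is therefore NP-hard. \qed

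\subsection{Proof of Theorem~\ref{th:slutsky}}

\emph{Necessity.} Conditions 1 and 2 define a polyhedron of pairs $(\bm\mu,D)$. It is enough to check them for a logit model. Condition~1 holds because~\eqref{eq:cs} is homogeneous of degree one.

Let $\delta_\xi$ and $\delta_\zeta$ be the components of $\bm\delta$ for the groups of $\xi$ and $\zeta$. Set $w_\xi=d\log(\pi_{\xi0}/N_\xi)$ and $w_\zeta=-d\log(\pi_{0\zeta}/M_\zeta)$. By~\eqref{eq:cs},
\begin{equation}\label{eq:dpi}
d\pi_{\xi\zeta}=\tfrac12\pi_{\xi\zeta}(\delta_\xi+\delta_\zeta+w_\xi-w_\zeta),\quad
d\pi_{\xi0}=\pi_{\xi0}(\delta_\xi+w_\xi),\quad d\pi_{0\zeta}=\pi_{0\zeta}(\delta_\zeta-w_\zeta).
\end{equation}
The differentiated margin constraints become
\begin{equation}\label{eq:lap}
\begin{aligned}
2\pi_{\xi0}w_\xi+\sum_\zeta\pi_{\xi\zeta}(w_\xi-w_\zeta)&=\sum_\zeta\pi_{\xi\zeta}(\delta_\xi-\delta_\zeta),\\
2\pi_{0\zeta}w_\zeta+\sum_\xi\pi_{\xi\zeta}(w_\zeta-w_\xi)&=\sum_\xi\pi_{\xi\zeta}(\delta_\xi-\delta_\zeta).
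\end{aligned}
\end{equation}
Write this as $K\bm w=\bm f$. The matrix $K$ is symmetric and positive definite, with nonpositive off-diagonal entries, so that $K^{-1}$ has nonnegative entries. (Its invertibility also justifies the differentiation, by the implicit function theorem.)

Let $\bm c^k$ be the vector that equals twice the mass of singles on the types of group $k$, and zero elsewhere. Let $\bm h^k=K^{-1}\bm c^k\ge0$. Since $K\bm1=\sum_k\bm c^k$, we have $\sum_k\bm h^k=\bm1$. Then
\[
e_k(\bm\delta)=\tfrac12\bm c^k\cdot\bm w=\tfrac12\bm h^k\cdot\bm f=\sum_{\xi,\zeta}\pi_{\xi\zeta}\frac{h^k_\xi+h^k_\zeta}{2}(\delta_\xi-\delta_\zeta).
\]
Summing the coefficients within each cell $(x,y)$ gives $\omega^k_{xy}$.

\medskip
\emph{Sufficiency.} The polyhedron is convex and contains a logit pair. By mixing with that pair, we may assume that all $\mu_{xy}$ and all singlehood rates are positive.

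Call a nonnegative array $\bm\pi$ on finitely many types \emph{grounded} if each connected component of the graph $\{\pi_{\xi\zeta}>0\}$ contains a positive mass of singles. For such an array, $K$ is still positive definite. Equations~\eqref{eq:dpi} and~\eqref{eq:lap} then define a pair $(\bm\mu,D)$ that is continuous in $\bm\pi$. Every positive array is the stable matching of a logit model, with $\bm\Phi$ defined by~\eqref{eq:cs}. It is thus enough to approach our pair with grounded arrays. Each group will contain an isolated type made of singles, whose mass we adjust to keep the margins equal to $\bm r$, both below and when we perturb to a positive array.

A \emph{block} from $(x,y)$ to $k$ consists of a mass $c$ of couples between a new type $\xi_0$ of group $x$ and a new type $\zeta_0$ of group $y$, together with a path of further new types. The path starts at $\xi_0$, goes through groups $y_1,x_1,y_2,\dots$, and ends in group $k$. Each of its edges carries a mass $\kappa$ of couples. The last type has a mass $\kappa$ of singles, and the block has no other singles.

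By~\eqref{eq:dpi}, zero entries have zero derivative. The differentiated margin constraints can therefore be solved one at a time, starting from $\zeta_0$. Let $E_{xy}$ denote the elementary matrices. As $\kappa\to0$, the block contributes $cE_{xy}$ to $\bm\mu$, and it contributes
\[
c\,\delta_yE_{xy}+c\,(\delta_x-\delta_y)Z,\qquad Z=E_{xy_1}-E_{x_1y_1}+E_{x_1y_2}-\cdots,
\]
to $D\bm\delta$. Row $x'$ of $Z$ sums to $\bm1(x'=x)-\bm1(x'=k)$, and column $y'$ sums to $\bm1(y'=k)$. Let $\mathcal Z_{xk}$ be the affine space of matrices with these sums.

Starting the path with a loop through the groups $x,y',x',y'',x$ adds $E_{xy'}-E_{x'y'}+E_{x'y''}-E_{xy''}$ to $Z$. These loops can be repeated and come in both signs, and their matrices span those with zero row and column sums. The convex hull of the possible $Z$ is therefore all of $\mathcal Z_{xk}$. By dividing each mass $\omega^k_{xy}$ among finitely many blocks, we obtain in the limit the table $\bm\mu$ and the derivative
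\begin{equation}\label{eq:Dhat}
\hat D\bm\delta=\sum_{x,y}\Big(\mu_{xy}\delta_yE_{xy}+(\delta_x-\delta_y)\sum_k\omega^k_{xy}Z^k_{xy}\Big),
\end{equation}
for any choice of matrices $Z^k_{xy}\in\mathcal Z_{xk}$.

Make one such choice. By~\eqref{eq:e} and~\eqref{eq:three}, $\hat D\bm\delta$ has the same row and column sums as $D\bm\delta$. Moreover $\hat D\bm1=\bm\mu=D\bm1$. The forms $\delta_x-\delta_y$ span all linear forms that vanish at $\bm1$. Hence
\[
(D-\hat D)\bm\delta=\sum_{x,y}(\delta_x-\delta_y)W_{xy}
\]
for some matrices $W_{xy}$ with zero row and column sums. For each $(x,y)$, pick one $k$ with $\omega^k_{xy}>0$, and add $W_{xy}/\omega^k_{xy}$ to $Z^k_{xy}$. Formula~\eqref{eq:Dhat} now gives $D$. \qed

\end{document}
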